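# Exact learning of generic mean-field stochastic LQR from one finite sample path with fewer noise channels than states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for the mean-field stochastic LQR (MF-SLQR) problem replace expectations by sample averages, and so are exact only in the limit of infinite data. We show that this error can be removed in the infinite-population model with exact state measurements. Consider a discrete-time plant with $n$ states, $m$ inputs and $p<n$ multiplicative noise channels, whose noise law is unknown but has a density. Assume two controllability conditions, a nondegeneracy condition on the diffusion, and nonzero mean-field coupling; all of these hold generically. Then one finite sample path of a suitable experiment almost surely determines the drift, the diffusion up to a rotation of the channels, the unobserved mean, and hence the optimal gains. For generic plants with $p\le n/2$, $9(p+1)^2(n+m)$ steps suffice, while $n+m$ are necessary. The single-path estimator solves polynomial equations. For $p=1$, a version using $O((n+m)^2)$ paths and one broadcast runs in polynomial time. Without mean-field terms, exact learning is impossible under Gaussian noise, but after a finite burn-in we obtain a rate with no explicit dependence on the dimensions and without persistent excitation.

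**Index Terms:** Stochastic linear quadratic problem; mean-field system; multiplicative noise; model-free control; identifiability.

## 1. Introduction

The MF-SLQR problem concerns a linear system whose drift and diffusion depend on the state, the input and their expectations. It describes one member of an infinite population in which all members use the same policy. When the coefficients are known, the optimal gains come from two coupled Riccati equations [2], [3].

Jiang, Wang, Zhang, Ho and Wu [1] proposed a primal-dual method for learning these gains, with the aims of reducing model knowledge and avoiding persistent excitation (PE). Their data-driven algorithm requires the diffusion matrices, a stabilizing initial gain, restarts from a spanning family of initial conditions, and Monte Carlo estimates of $\mathbb Ex_k$.

Other work on multiplicative noise is also statistical. It includes policy gradient methods [4], identification from many trajectories [5] or from one [6], [7], and mean-field learning from sample means [8]. Mean-field parameters have been estimated from a single particle, with asymptotic guarantees [9]. Exact finite-data results are available for noise-free systems [10], [11], and for parameter-varying systems whose scheduling signal is measured [12]. To our knowledge, none is known when both the multiplicative noise and the mean field are unmeasured.

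Two features of the model make exact learning possible. First, with $p<n$ channels the next state lies in a $p$-dimensional affine subspace, so every noisy transition imposes exact equations on the plant. Second, the mean field is itself an exact expectation. Once these equations have revealed its effect, it supplies the moments that no finite sample can estimate exactly. Our contributions, all for noise with a density, are as follows.

- For every plant that is regular and coupled (Definition 2.1), one finite path determines the whole model and the mean (Theorem 4.1). No coefficient, stabilizing gain, restart or measurement of the mean is needed. For generic plants with $p\le n/2$, the length has the optimal order $n+m$ for each fixed $p$.
- For generic plants with $p<n$, open-loop data already determine the drift. The partially model-free problem of [1] is thus solved exactly in $27(n+m)$ steps for generic plants with $n\ge2$ (Theorem 3.2).
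- For $p=1$, regular coupled plants are recovered by linear algebra from polynomially many paths and one broadcast (Theorem 4.2).
- For regular stabilizable plants without mean-field terms, under Gaussian noise, the relative excess cost after a burn-in is $O(\kappa^3p/t)$ without PE. Here $t$ is the number of samples and $P^*\preceq\kappa Q$ (Theorem 4.3).

Several ideas come from elsewhere. Eliminating an unobserved signal through polynomial equations is the basis of algebraic identification of switched systems [13]. Counting experiments by dimension or transcendence degree is due to [14], [15]. Lemma A.1 is a statement of the kind studied for locally linearly dependent operators [16]. Signalling through the control goes back to [17], and the quadratic error of certainty equivalence appears in [18].

Section 2 states the problem. Section 3 reformulates it algebraically, and Section 4 gives the learning algorithms and their limits. Sections 5 and 6 contain an example and conclusions. The proofs are in the appendices.

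*Notation:* $d=n+m$; $^\top$: transpose; primes mark candidate models; $a\wedge b=ab^\top-ba^\top$; $K(a)$: the field generated by a field $K\subset\mathbb R$ and the entries of $a$. A tuple is *free over* $K$ if its entries are algebraically independent over $K$.

## 2. Problem formulation and preliminaries

### 2.1 Preliminaries

Write $v_k=(x_k,u_k)\in\mathbb R^d$ and $\bar v_k=(\bar x_k,\bar u_k)=\mathbb Ev_k$. Consider

$$x_{k+1}=\sum_{j=0}^p w_k^j\,(M_jv_k+\bar M_j\bar v_k),\qquad w_k^0=1, \tag{1}$$

where $M_j=[A_j\ B_j]$, $\bar M_j=[\bar A_j\ \bar B_j]$ and $m,p\ge1$. Index $0$ is the drift, and indices $1,\dots,p$ form the diffusion. The model of [1] has $p=1$. Put $\hat M_j=[\hat A_j\ \hat B_j]=M_j+\bar M_j$ and $M(w)=[A(w)\ B(w)]=\sum_jw^jM_j$, and define $\bar M(w)$ likewise.

**Assumption 2.1.** The vectors $w_k=(w_k^1,\dots,w_k^p)$ are i.i.d., with zero mean, identity covariance and a Lebesgue density. They are independent of $x_0$, which is square integrable. Both laws are unknown.

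This assumption is in force throughout. It gives $\bar x_{k+1}=\hat M_0\bar v_k$.

The MF-SLQR problem minimizes

$$\sum_{k\ge0}\left(\mathbb E\,v_k^\top\Lambda v_k+\bar v_k^\top\bar\Lambda\bar v_k\right),\qquad \Lambda=\operatorname{diag}(Q,R),\quad \bar\Lambda=\operatorname{diag}(\bar Q,\bar R),$$

over stabilizing feedbacks $u_k=Fx_k+\bar F\bar x_k$. The weights are known.

Two plants are *equivalent* if they have the same drift and their diffusion channels differ by an orthogonal transformation. The cost of a feedback depends on the noise only through its first two moments. Hence the optimal gains, when they exist, depend only on the equivalence class.

**Definition 2.1.** Let $G(v)=[M_1v,\dots,M_pv]$. A plant is *regular* if $p<n$ and

- (R1) the pairs $(A_0,B_0)$ and $(\hat A_0,\hat B_0)$ are controllable;
- (R2) the $p\times p$ minors of $G(v)$, as polynomials in $v$, have no nonconstant common factor.

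It is *coupled* if some $\bar M_j\neq0$. It is *generic* if its coefficients are free over $\mathbb Q$.

For $p=1$, (R2) says that $\operatorname{rank}M_1\ge2$. Lebesgue-almost every plant is generic.

**Lemma 2.1.** A generic plant with $p<n$ is regular and coupled, and $\bar A_0$ is invertible.

*Proof:* See Appendix A.

### 2.2 Problem formulation

A public signal $\nu$ with independent standard Gaussian entries is drawn once and then frozen. Each member of the population also has independent private standard Gaussian vectors $\xi_k$. An *experiment* is a Borel policy

$$u_k=\pi_k(x_0,\dots,x_k,\xi_0,\dots,\xi_k,\nu)$$

with integrable inputs, used by all members. The expectation in (1) is taken with $\nu$ fixed, whereas "almost surely" includes the draw of $\nu$.

**Problem 1.** Given $n,m,p,\nu$ and the states and inputs of one member over a finite experiment, determine the plant up to equivalence, and the current mean, with probability one. Neither $w_k$ nor $\bar x_k$ is measured.

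## 3. Reformulation from the algebraic perspective

### 3.1 Candidate models

A member feels the population only through the vectors $\gamma_{j,k}=\bar M_j\bar v_k$. These are the outputs of a linear time-invariant (LTI) system of order $n$ with input $\bar u_k$. Its Markov parameters are

$$H_j^0=\bar B_j,\qquad H_j^i=\bar A_jY_i,\qquad Y_i=\hat A_0^{\,i-1}\hat B_0\quad(i\ge1). \tag{2}$$

**Lemma 3.1.** A regular plant is coupled if and only if some $H_j^i$ with $i\le n$ is nonzero. Moreover, $M_0$ and these $H_j^i$ determine all $\bar M_j$ by linear algebra.

*Proof:* We have

$$Y_1=B_0+H_0^0,\qquad Y_{i+1}=A_0Y_i+H_0^i, \tag{3}$$

and $[Y_1,\dots,Y_n]$ has full row rank by (R1). Both claims now follow from (2). ∎

Consider the open-loop experiment

$$u_k=\nu_k+\xi_k,\qquad 0\le k<T_1, \tag{4}$$

for which $\bar u_k=\nu_k$. A *candidate* is an arbitrary real plant $(M_j',\bar M_j')$ together with an initial mean $\bar x_0'$. It has

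$$D=2(p+1)nd+n$$

entries, and it generates its own means and outputs $\gamma'_{j,k}$ from $\nu$. It *explains* step $k$ if

$$x_{k+1}\in M_0'v_k+\gamma'_{0,k}+\operatorname{span}\{M_j'v_k+\gamma'_{j,k}:1\le j\le p\}. \tag{5}$$

The true plant explains every step.

A *change of noise coordinates* is a pair $(c,S)\in\mathbb R^p\times GL_p$. It represents the substitution $w=c+Sw'$, and acts on any list $(Z_0,\dots,Z_p)$ by

$$Z_0\mapsto Z_0+\sum_{i=1}^pc_iZ_i,\qquad Z_j\mapsto\sum_{i=1}^pS_{ij}Z_i\quad(j\ge1).$$

A candidate is *faithful* if a single change of noise coordinates maps the true lists $(M_j)$, $(H_j^i)$ and $(\gamma_{j,k})$ to its own. This is required for all $i$ and all $k\ge T_1-1$, whatever mean inputs are applied from time $T_1$ on.

### 3.2 What one open-loop path determines

**Theorem 3.1.** Almost surely, every candidate that explains all steps of (4) is faithful, in each of the following cases:

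- (a) the plant is regular and $T_1=3n(D+1)$;
- (b) the plant is generic, $2p\le n$, and $T_1=n+7(p+1)d+3n(p+1)^2$.

*Proof:* See Appendices B and C.

The shift $c$ mixes drift with diffusion, and (5) alone cannot detect it. However, the hidden mean evolves under the true drift, and generically this forces $c=0$.

**Theorem 3.2.** Let the plant be generic with $p<n$, and choose $T_1$ as in Theorem 3.1. Almost surely, every candidate that explains all steps of (4) has the true drift $(M_0,\bar M_0)$ and the true mean $\bar x_{T_1}$. Its diffusion is an invertible linear mixture of the true channels.

In particular, if the diffusion is known, one open-loop path determines the optimal gains. For $p=1$ it suffices to take $T_1=13n+14d\le27(n+m)$.

*Proof:* See Appendix D.

## 4. Exact model-free MF-SLQR design

### 4.1 One sample path

Different members may find different faithful candidates, so they need common noise coordinates. By (R2), $M_1,\dots,M_p$ are linearly independent. Take the lexicographically first $p$ matrix positions on which they remain independent. There is a unique change of noise coordinates after which $M_0$ vanishes in these positions and $M_j$ shows the $j$th unit vector there.

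We call these the *normal coordinates* and mark them by $\circ$. All faithful candidates have the same normal form. The noise in normal coordinates, denoted $y_k$, is an invertible affine image of $w_k$, and

$$x_{k+1}=\sum_{j=0}^py_k^j\,(M_j^\circ v_k+\gamma^\circ_{j,k}),\qquad y_k^0=1. \tag{6}$$

The algorithm has a long and a short version, with $T_1$ as in Theorem 3.1(a) and (b), respectively.

**Algorithm 1 (run by each member on its own path).**

1. Apply (4).
2. Find a candidate that explains the path, and put it in normal coordinates. Solve (6) at $k=T_1-1$ for $y=y_{T_1-1}$.
3. Let $\phi_1,\dots,\phi_q$ be the monomials of degree one and two in $y$. In the long version, append the $n$ entries of $x_{T_1}$.
4. For $3n(q+1)$ steps apply $u_k=\sum_{a=1}^q\phi_a\nu_{k,a}+\xi_k$, with fresh public vectors $\nu_{k,a}\in\mathbb R^m$.
5. Find $\mu\in\mathbb R^q$ such that the candidate, driven by the mean input $\sum_a\mu_a\nu_{k,a}$, explains these steps.
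6. Interpret $\mu_a$ as $\mathbb E\phi_a$, and read off the mean $c$ and covariance $\Sigma$ of $y$. Apply $(c,\Sigma^{1/2})$ to $(M_j^\circ)$ and $(H_j^{i\circ})$, and recover $(\bar M_j)$ by Lemma 3.1.

**Theorem 4.1.** Algorithm 1 solves Problem 1 in each of the following cases:

- (a) for every regular coupled plant, using the long version, which takes $3n(D+q+2)=O(pn^2d)$ steps;
- (b) for every generic plant with $2p\le n$, using the short version, which takes at most $9(p+1)^2d$ steps.

Thus, whenever optimal gains $F^*,\bar F^*$ exist, one path determines both these gains and the mean needed to implement them.

*Proof:* See Appendix E.

The next result shows why the length, the coupling and the condition $p<n$ matter.

**Proposition 4.1.**

1. For any plant and any experiment with fewer than $n+m$ steps, there are arbitrarily close plants with a different $\bar M_0$ that generate the same paths.
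2. Let the noise be Gaussian and the plant uncoupled. In any finite experiment, the plants obtained by replacing $M_0$ with $M(c)$, $c\in\mathbb R^p$, generate mutually absolutely continuous path laws.
3. Let the noise be Gaussian, let $x_0$ have a fixed density, and let each input be a function of the past plus a nonzero multiple of $\xi_k$. In such an experiment, all plants for which $G(v)$ has rank $n$ at some $v$ generate mutually absolutely continuous path laws. This includes all generic plants with $p\ge n$.

In cases 2 and 3, no estimator is almost surely exact for two different drifts.

*Proof:* See Appendix F.

### 4.2 A polynomial-time version

Step 2 of Algorithm 1 solves polynomial equations, and we do not claim that it is efficient. For $p=1$, observing several members at once makes the problem linear. Write $\tilde v=(v,1)$.

**Algorithm 2 ($p=1$).** Observe $N=(d+1)(d+2)$ independent members, indexed by $h$.

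1. Apply (4) for $n$ steps. Then run three windows of $(m+1)(3n+1)$ steps each, with inputs $u_k=\phi\,\nu_k+\xi_k$. In the three windows take $\phi=1$, $\phi=y^2$ and $\phi=(1+y)^2$, where $y$ is defined in step 3.
2. At each time $k\ge n$, solve the linear system
$$x_{k+1}^h\wedge\Gamma_1\tilde v_k^h=f(v_k^h),\qquad h=1,\dots,N, \tag{7}$$
for a nonzero matrix $\Gamma_1$ and a matrix polynomial $f$ of degree at most two. Then solve
$$(x_{k+1}^h-\Gamma_0\tilde v_k^h)\wedge\Gamma_1\tilde v_k^h=0,\qquad h=1,\dots,N, \tag{8}$$
for $\Gamma_0$. Normalize to obtain $[M_j^\circ\ \gamma^\circ_{j,k}]$ for $j=0,1$.
3. Broadcast the two matrices found at the last step of the first window. Each member computes its own noise $y$ at that step from (6).
4. In each window, compute the first $n+1$ Markov parameters from $\nu$ to $\gamma^\circ$. Their ratios to those of the first window give $\mathbb Ey^2$ and $\mathbb E(1+y)^2$. Finish as in step 6 of Algorithm 1.

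**Theorem 4.2.** For every regular coupled plant with $p=1$, Algorithm 2 almost surely returns an equivalent plant. It uses a number of exact arithmetic operations and comparisons that is polynomial in $n+m$, and one square root.

*Proof:* See Appendix G.

### 4.3 Plants without mean-field terms

Without coupling, the mean and covariance of $y_k$ must be estimated. They are, however, the only quantities left to estimate.

**Theorem 4.3.** Suppose that all barred coefficients and weights are known to vanish. Let the plant be regular and mean-square stabilizable, the noise Gaussian, and $Q,R\succ0$. Let the optimal cost matrix satisfy $P^*\preceq\kappa Q$. Apply any Borel feedback plus $\varepsilon_k\xi_k$, where the constants $\varepsilon_k>0$ may decay arbitrarily fast.

If $n+t\ge3n((p+1)nd+1)$, then the first $n+t$ steps almost surely determine $(M_j^\circ)$ and $y_n,\dots,y_{n+t-1}$. Let $\hat F$ be the optimal gain for the model (6) in which $y$ has the empirical law of these samples. There is an absolute constant $C$ such that, for $\delta\in(0,1)$, if

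$$\eta:=\frac{C\kappa^3\,(p+\log(2/\delta))}{t}\le1,$$

then with probability at least $1-\delta$ the gain $\hat F$ exists, is mean-square stabilizing, and has cost matrix at most $(1+\eta)P^*$.

*Proof:* See Appendix H.

## 5. Example

Consider the example of [1], with $n=3$, $m=2$ and $p=1$. Let $b$ and $\hat b$ be the first columns of $B_0$ and $\hat B_0$. Direct calculation gives

$$\det[B_0,\ A_0b]=0.0192,\qquad \det[\hat B_0,\ \hat A_0\hat b]=0.5869.$$

The input block of the diffusion has a $2\times2$ minor equal to $-0.28$, and the barred matrices are nonzero. The plant is therefore regular and coupled.

Here $D=63$ and $q=5$. Under Assumption 2.1, one path of 630 steps determines the optimal gains exactly, by Theorem 4.1(a). By Theorem 4.2, linear algebra recovers the model from 42 paths of 93 steps. For comparison, [1] reports a gain error of about $0.1$ with the diffusion known. Our figures are consequences of the theorems, not simulation results.

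## 6. Conclusion

For regular coupled plants, the MF-SLQR problem can be learned exactly from one finite sample path. For generic plants with a fixed number $p\le n/2$ of channels, the required length has order $n+m$.

Exactness relies on the infinite-population model and on exact measurements. We have not bounded the sensitivity to finite populations, measurement error or rounding. It also remains open whether the single-path problem can be solved in polynomial time.

## Appendix A

*Proof of Lemma 2.1.* Only (R2) needs an argument, since each other property follows from the nonvanishing of a nonzero integer polynomial.

Restrict $v$ to its first two coordinates $v^1,v^2$. Consider the minors of $G(v)$ on rows $1,\dots,p$ and on rows $2,\dots,p+1$. The resultant of these binary forms is an integer polynomial in the plant. It is not identically zero, because $M_jv=v^1e_j+v^2e_{j+1}$ gives the minors $(v^1)^p$ and $(v^2)^p$. Hence it is nonzero at a generic plant. A nonconstant common factor of all minors would be homogeneous and would make it vanish. ∎

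We now prepare the tools for the remaining proofs.

**Lemma A.1.** Assume (R2), fix $\gamma_1,\dots,\gamma_p\in\mathbb R^n$, and put $g_j(v)=M_jv+\gamma_j$. Let $f$ be an affine map such that $f(v),g_1(v),\dots,g_p(v)$ are linearly dependent for every $v$. Then $f=\sum_jc_jg_j$ with constant $c_j$.

*Proof:* Let $\Delta_I$ run over the $p\times p$ minors of $[g_1,\dots,g_p]$. The part of $\Delta_I$ of degree $p$ is the corresponding minor of $G(v)$. In particular, some $\Delta_I$ has degree $p$, so $f=\sum_jc_j(v)g_j$ with rational functions $c_j$.

By Cramer's rule, each $\Delta_Ic_j$ is a polynomial of degree at most $p$. Thus the reduced denominator of $c_j$ divides every $\Delta_I$, and its top-degree part divides every minor of $G(v)$. By (R2), this denominator is constant. Taking $\Delta_I$ of degree $p$ shows that $c_j$ is constant. ∎

Let $K$ be the field generated by the plant, $\bar x_0$, the realized $x_0$, and the first two moments of $y_k$. Call the entries of $\nu_k,u_k,w_k$ the *variables* of step $k$.

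In the experiments of Theorems 3.1–4.3, the variables have a joint density conditionally on $x_0$, since each has a density given the preceding ones. The field $K$ is countable, and a nonzero polynomial vanishes only on a null set. Therefore, almost surely,

$$\text{the variables of all steps are free over }K. \tag{9}$$

We work on this event, which does not depend on any candidate. Let $K_t$ be generated by $K$ and the variables of the steps before $t$. Then $x_t$ and $\bar x_t$ have entries in $K_t$.

**Lemma A.2.** Let the plant be regular and $k\ge t+n$. Suppose that the variables of steps $t,\dots,k$ are free over a field $L\supset K_t$. Then $(v_k,w_k)$ is free over $L(\nu_t,\dots,\nu_k)$. Consequently, the vectors $M_jv_k+\gamma_{j,k}$, $1\le j\le p$, are linearly independent.

*Proof:* The state $x_k$ is affine in $(u_{k-1},\dots,u_{k-n})$, with coefficient matrix

$$[B(w_{k-1}),\ A(w_{k-1})B(w_{k-2}),\ \dots].$$

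This matrix has rank $n$ at $w=0$ by (R1), hence also at the free values of $w$.

Adjoin to $L$ all variables of steps $t,\dots,k$ except $u_{k-n},\dots,u_k$ and $w_k$. Over the resulting field, $(v_k,w_k)$ is a surjective affine image of the excepted variables, so it is free. Finally, some $p\times p$ minor of the stated vectors is a nonzero polynomial in $v_k$ over $L(\nu_t,\dots,\nu_k)$. ∎

## Appendix B

In the next lemma, a *model* consists of matrices $(M_j)$, an LTI system of order $n$ with input $\nu_k$ and outputs $(\gamma_{j,k})$, and the state of that system at time $t_0$.

**Lemma B.1.** Let the plant be regular. Suppose that from time $t_0$ on the data are generated by a model with entries in $K_{t_0}$. Let a second model have entries $\vartheta$ of transcendence degree at most $r$ over $K_{t_0}$, and suppose that it explains the $3n(r+1)$ steps starting at $t_0$.

Then one change of noise coordinates maps the true matrices, Markov parameters and outputs to those of the second model. For the outputs this holds at all $k\ge t_0+3nr+n$, for every continuation of the input.

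*Proof:* **Step 1: a free block.** Divide the steps into $r+1$ blocks of length $3n$. The transcendence degree of $K_t(\vartheta)$ over $K_t$ is nonincreasing in $t$ and lies in $\{0,\dots,r\}$. It is therefore unchanged across some block, starting at time $t$, say. By (9) and additivity of transcendence degree, the variables of this block are free over $L=K_t(\vartheta)$.

**Step 2: the affine subspaces agree.** Fix $k$ with $t+n\le k<t+3n$. Put $g_j=M_jv_k+\gamma_{j,k}$, and define $g_j'$ likewise. The annihilator of $g_1',\dots,g_p'$ has a basis with entries in $L(\nu_t,\dots,\nu_k,v_k)$. For each vector $\lambda$ of this basis, (5) gives

$$\lambda^\top(g_0-g_0')+\sum_{j=1}^pw_k^j\,\lambda^\top g_j=0.$$

By Lemma A.2, $w_k$ is free over that field, so every coefficient vanishes. Hence $g_0-g_0'$ and $g_1,\dots,g_p$ lie in the span of $g_1',\dots,g_p'$. Since $g_1,\dots,g_p$ are independent, the two lists $g_1,\dots,g_p$ and $g_1',\dots,g_p'$ are bases of the same space.

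**Step 3: the change of coordinates is constant.** Each of $g_0'-g_0,g_1',\dots,g_p'$ is thus dependent on $g_1,\dots,g_p$. The corresponding minors are polynomials in $v_k$ over $L(\nu_t,\dots,\nu_k)$, so by Lemma A.2 they vanish identically.

Lemma A.1 now gives $(c,S)$ that maps $(M_j)$ to $(M_j')$ and $(\gamma_{j,k})$ to $(\gamma'_{j,k})$. The matrix $S$ is invertible by Step 2. Since $M_1,\dots,M_p$ are independent, $(c,S)$ is determined by $(M_j)$ and $(M_j')$. It therefore has entries in $L$ and does not depend on $k$.

**Step 4: the hidden systems agree.** Let $e_k$ be the difference between $(\gamma'_{j,k})$ and the transformed true outputs. It is the output of an LTI system of order $2n$ whose coefficients and state at time $t$ lie in $L$. It vanishes for $t+n\le k<t+3n$.

The inputs $\nu_k$ of the block are free over $L$. Hence the Markov parameters of orders $0,\dots,3n-1$ vanish, and the free response vanishes at $2n$ consecutive times. By the Cayley–Hamilton theorem, all Markov parameters vanish, and the free response vanishes from time $t+n$ on. ∎

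*Proof of Theorem 3.1(a).* Apply Lemma B.1 with $t_0=0$ and $r=D$. ∎

## Appendix C

*Proof of Theorem 3.1(b).* We show that $O(pd)$ steps reduce the transcendence degree of every explaining candidate to at most $p(p+2)$.

**Step 1: reduction to a rank bound.** By (R1), $\bar x_n$ is free over $K$. By Lemma A.2, $x_n$ is free over $K(\nu_0,\dots,\nu_n)$. Discard the first $n$ steps and restart the clock. Then the plant $\theta$, the two initial states, and all later variables are jointly free over $\mathbb Q$.

Let

$$T_0=2d+(p+1)(2d+1)+2(p+1)(d+n)\le7(p+1)d,$$

and consider the polynomial map, defined over $\mathbb Q$,

$$\Phi:(\theta,\bar x_0,x_0,\nu,u,w)\longmapsto(x_0,\nu,u,x_1,\dots,x_{T_0}).$$

Denote its number of arguments by $s$. Suppose that its Jacobian has nullity at most $p(p+2)$ at some real point. By the Jacobian criterion for algebraic independence, the observed data then have transcendence degree at least $s-p(p+2)$ over $\mathbb Q$.

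An explaining candidate, together with its noise values, gives a preimage of the data. This preimage generates a field of transcendence degree at most $s$ that contains the data. The candidate therefore has transcendence degree at most $p(p+2)$ over the data. Lemma B.1, applied to the next $3n(p+1)^2$ steps, proves the theorem. It remains to construct the point.

Put $\mathcal M=\operatorname{span}(M_1,\dots,M_p)$ and $g_{j,k}=M_jv_k+\gamma_{j,k}$. A vector in the kernel of the Jacobian satisfies

$$\sum_{j=0}^pw_k^j\,(\delta M_jv_k+\delta\gamma_{j,k})=-\sum_{j=1}^p\delta w_k^j\,g_{j,k}, \tag{10}$$

where

$$\delta\gamma_{j,k}=\delta\bar M_j\bar v_k+\bar A_j\delta\bar x_k,\qquad \delta\bar x_{k+1}=\hat A_0\delta\bar x_k+\delta\hat M_0\bar v_k.$$

At our point, $g_{1,k},\dots,g_{p,k}$ will be independent for every $k$. The other components of a kernel vector then determine $\delta w$.

**Step 2: choice of the plant.** Every controllable pair has a trajectory of state-input vectors $b_1,\dots,b_d$ that starts at rest, returns to rest, and forms a basis of $\mathbb R^d$. Indeed, in Brunovský form [19] the system consists of $m$ shift registers, some possibly of length zero. Send a unit impulse through each in turn. By superposition,

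$$b_1,\ b_1+b_2,\ \dots,\ b_{d-1}+b_d,\ b_d \tag{11}$$

is also a trajectory from rest to rest.

Let $\omega_0=0$, and let $\omega_1,\dots,\omega_p$ be the unit vectors of $\mathbb R^p$. We choose $(M_j)$ so that each $M(\omega_a)$ is controllable and has such a basis with

$$\operatorname{rank}[G(b_i),\ G(b_{i+1})]=2p,\qquad 1\le i<d. \tag{12}$$

For fixed $a$ and fixed controllable $M(\omega_a)$, condition (12) holds for almost all $M_1,\dots,M_p$, because $2p\le n$. By Fubini's theorem, almost every $(M_j)$ works for all $a$.

Take $\hat M_0$ in Brunovský form, so that $\hat A_0^n=0$, and let $\bar b_1,\dots,\bar b_d$ be its basis trajectory. We may also assume that $\bar A_0=\hat A_0-A_0$ is invertible. Set $\bar M_j=0$ for $j\ge1$, and $x_0=\bar x_0=0$.

**Step 3: the local matrices.** Keep $\nu=0$. First run the basis trajectory with noise $\omega_0$. After these $d$ steps, $\delta\bar x_k=0$. Next, for each $a$, hold the noise at $\omega_a$ and run its basis trajectory followed by (11). By (12), the vectors $g_{j,k}$, $j\ge1$, are independent at all these steps.

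For $\Delta=\delta M(\omega_a)$, equation (10) gives

$$\Delta b_i=G(b_i)c_i,\qquad \Delta(b_i+b_{i+1})=G(b_i+b_{i+1})\tilde c_i$$

for some vectors $c_i,\tilde c_i$. By (12), $c_i=\tilde c_i=c_{i+1}$. Hence $\Delta\in\mathcal M$ for every $a$, and $(\delta M_j)$ ranges over a space of dimension at most $p(p+1)$. From now on consider only kernel vectors with all $\delta M_j=0$.

**Step 4: the mean-field matrices.** Run $d$ more steps with $\nu=0$ and noise $\omega_0$. Then, for each $a$, hold the noise at $\omega_a$ and run twice the mean pattern $\bar b_1,\dots,\bar b_d$ followed by $n$ zeros.

We choose the inputs $u$ in this part so that:

- (i) $g_{1,k},\dots,g_{p,k}$ are independent at every step;
- (ii) at corresponding steps of the two repetitions for the same $a$, the two spans intersect only in zero.

Each single requirement is the nonvanishing of a polynomial in $u$, so it suffices to meet them one at a time. In the first $d$ steps, use the basis trajectory. Afterwards $v_k$ can be given any value, since the state is then arbitrary and each $M(\omega_a)$ is surjective. Corresponding steps are $d+n$ apart, so controllability lets us assign their values independently. Large multiples of $b_1$ and $b_2$ then give (i) and (ii), by (12).

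Since $\hat A_0^n=0$, we have $\delta\bar x=0$ at the start of every repetition. Thus $\delta\gamma_{j,k}$ depends only on the position of $k$ within its repetition. By (10) and (ii), $\sum_j\omega_a^j\,\delta\gamma_{j,k}=0$ for every $a$, where $\omega_a^0=1$. Hence all $\delta\gamma_{j,k}$ vanish during the repetitions.

The identity $\bar x_{k+1}=M_0\bar v_k+\gamma_{0,k}$ now gives $\delta\bar x_{k+1}=A_0\delta\bar x_k$, so $\delta\bar x=0$ throughout each repetition. Therefore $\delta\bar M_j\bar b_i=0$ for all $i$, that is, $\delta\bar M_j=0$.

Finally, (10) at $k=0$ confines $\bar A_0\delta\bar x_0$ to a space of dimension $p$. The nullity is at most $p(p+1)+p$, and the construction uses exactly $T_0$ steps. ∎

## Appendix D

*Proof of Theorem 3.2.* By Theorem 3.1, an explaining candidate is faithful, with some change of coordinates $(c,S)$.

The true realization of (2) is minimal, because it is controllable and $\bar A_0$ is invertible. The candidate realizes an invertible mixture of the same outputs with the same order $n$. By uniqueness of minimal realizations, $Y_i'=WY_i$ for an invertible matrix $W$.

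Apply (3) to the candidate, whose drift is $M(c)$ and whose Markov parameters are the transformed true ones. Since the $Y_i$ span $\mathbb R^n$, we obtain

$$W\hat B_0=B(c)+\bar B(c),\qquad W\hat A_0=A(c)W+\bar A(c). \tag{13}$$

Suppose that $c_j\ne0$ for some $j\ge1$. Then (13) expresses the $nd$ entries of $\bar M_j$ as rational functions of $W$, $c$ and the other plant coefficients. Genericity forces $nd\le n^2+p$. This is impossible, because $nm\ge n>p$. Hence $c=0$.

Now (3) gives $Y_i'=Y_i$. By (2), $\bar M_0'=\bar M_0$, and the remaining $\bar M_j'$ are the mixtures of the $\bar M_j$ prescribed by $S$. Finally, $\gamma'_{0,T_1-1}=\gamma_{0,T_1-1}$ and the invertibility of $\bar A_0$ give the true mean at time $T_1-1$, and hence at time $T_1$. ∎

## Appendix E

*Proof of Theorem 4.1.* By Theorem 3.1, step 2 almost surely yields the true normal form. By Lemma A.2, equation (6) has a unique solution, which is the true $y_{T_1-1}$.

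Where uniqueness fails, define the output of step 2 to be zero. This output is a semialgebraic function of the data, so the policy is Borel. By Fubini's theorem, for almost every $\nu$ the step succeeds with probability one over the private randomness.

The $\phi_a$ are integrable by Assumption 2.1. Hence the mean input in step 4 is $\sum_a\mu_a^*\nu_{k,a}$, where $\mu_a^*=\mathbb E\phi_a\in K_{T_1}$. By faithfulness, the candidate predicts the same normal outputs as the true plant for every mean input. Therefore $\mu^*$ passes the test in step 5. Moreover, any $\mu$ passes it exactly when the true plant, driven by $\sum_a\mu_a\nu_{k,a}$, explains the data.

Apply Lemma B.1 to that model, with $t_0=T_1$, $r=q$ and input $\nu_k=(\nu_{k,a})_a$. The two models have the same matrices $M_j$, so the change of coordinates is the identity. Equality of the Markov parameters gives

$$\mu_aH_j^i=\mu_a^*H_j^i\qquad\text{for all }a,i,j.$$

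Some $H_j^i$ is nonzero by Lemma 3.1, so $\mu=\mu^*$.

Step 6 thus uses the true mean and covariance of $y$. The vector $\Sigma^{-1/2}(y-c)$ is a linear image of $w_{T_1-1}$ with identity covariance, and hence an orthogonal image. By Lemma 3.1, the recovered plant is equivalent to the true one.

In the long version, $\mu^*$ contains $\bar x_{T_1}$. In the short version, the mean follows from $\gamma_{0,T_1-1}$ and the invertibility of $\bar A_0$. In both cases the recovered plant and the known mean inputs propagate it to the end of the experiment.

The long version takes $3n(D+1)+3n(q+1)$ steps. In the short version $q+1=(p+1)(p+2)/2$, and its length is

$$n+7(p+1)d+3n(p+1)^2+\tfrac32n(p+1)(p+2)\le9(p+1)^2d. \qquad ∎$$

## Appendix F

*Proof of Proposition 4.1.* (1) Fewer than $d$ vectors $\bar v_k$ occur in the experiment. Choose an arbitrarily small $\Delta\ne0$ that annihilates them all. By induction on $k$, replacing $\bar M_0$ by $\bar M_0+\Delta$ changes neither the paths nor their means.

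(2) Replacing $M_0$ by $M(c)$ is the same as replacing every $w_k$ by $w_k+c$. The path is a fixed function of the initial state, the private randomness and finitely many noise vectors. Shifted Gaussian laws are mutually absolutely continuous.

(3) For any fixed $\gamma_j$, the matrix $[M_jv+\gamma_j]_{j\ge1}$ has rank $n$ for almost every $v$, because one of its minors has a nonzero top-degree part. The transition law from such a $v$ is a nondegenerate Gaussian. By induction, every $v_k$ has a density. Hence the transition laws of any two of the plants are almost surely mutually absolutely continuous at every step. The policy is common to both plants, so the same holds for the path laws. ∎

## Appendix G

*Proof of Theorem 4.2.* Include the initial states of all observed members in $K$. Applying Lemma A.2 to one member at a time shows that, for $k\ge n$, the points $(v_k^h,w_k^h)$ are jointly free.

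The polynomials $f_0(v)+wf_1(v)$ with $\deg f_0,\deg f_1\le2$ form a space of dimension $(d+1)(d+2)=N$. Its evaluation determinant at $N$ free points is nonzero. So any member of this space that vanishes at the observed points vanishes identically.

Put $\Gamma_j^*=[M_j\ \gamma_{j,k}]$. After substituting $x_{k+1}=(\Gamma_0^*+w\Gamma_1^*)\tilde v$, every entry of (7) is an equation of this kind. The coefficient of $w$ gives $\Gamma_1^*\tilde v\wedge\Gamma_1\tilde v\equiv0$. By Lemma A.1, $\Gamma_1$ is a multiple of $\Gamma_1^*$. Conversely, every multiple solves (7) for a suitable $f$.

In the same way, the solutions of (8) are exactly the matrices $\Gamma_0^*+c\Gamma_1^*$. Step 2 therefore returns the true normal form. Given $\nu$, the broadcast is almost surely nonrandom, so the members remain independent copies of (1).

In each window the mean input is $\mu\nu_k$, where $\mu=\mathbb E\phi>0$. Thus $(\nu_k,\gamma_k^\circ)$ is an input-output trajectory of a controllable system of order $n$ with Markov parameters $\mu H_j^{i\circ}$.

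We use the fundamental lemma [10], [11]. For a controllable system of order $n$, if the input's block Hankel matrix of depth $\ell+n$ has full row rank, then every input-output trajectory of length $\ell$ is a linear combination of recorded segments of length $\ell$. Take $\ell=2n+1$. The rank condition holds almost surely for a Gaussian input of length $(m+1)(3n+1)$.

Solve for a combination whose first $n$ inputs and outputs vanish and whose remaining input is a unit impulse. Its state after those $n$ steps is unobservable. Its remaining outputs are therefore the corresponding columns of $\mu H_j^{i\circ}$, $0\le i\le n$. These matrices are not all zero, by Lemma 3.1, so comparison with the first window gives $\mu$.

The two values of $\mu$ determine the mean and variance of $y$, and we conclude as in Appendix E. Apart from the square root of the variance, every operation belongs to the solution of a linear system of polynomial size. ∎

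## Appendix H

*Proof of Theorem 4.3.* Apply Lemma B.1 with zero outputs and $r=(p+1)nd$. It determines $(M_j^\circ)$. Lemma A.2 and (6) then determine $y_k$ for $n\le k<n+t$.

Define

$$\Pi(Z)=\sum_{j=0}^pM_j^\top ZM_j,\qquad \hat\Pi(Z)=\frac1t\sum_{k=n}^{n+t-1}M(w_k)^\top ZM(w_k).$$

The learner knows $\hat\Pi$, because $M(w_k)=\sum_jy_k^jM_j^\circ$.

The vectors $(1,w_k)$ are independent and isotropic, with an absolute sub-Gaussian bound. By [20, Theorem 5.39 and Remark 5.40], with probability at least $1-\delta$ their empirical second-moment matrix is within

$$\epsilon=C_0\sqrt{(p+\log(2/\delta))/t}$$

of the identity in operator norm, provided $\epsilon\le1$. Here $C_0$ is absolute. On this event,

$$(1-\epsilon)\Pi(Z)\preceq\hat\Pi(Z)\preceq(1+\epsilon)\Pi(Z)\qquad(Z\succeq0).$$

Take $C=648C_0^2$, so that $\eta=648\kappa^3\epsilon^2\le1$. Since $\kappa\ge1$, this gives $\kappa\epsilon\le1/25$.

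A subscript $F$ denotes restriction of a quadratic form to $u=Fx$. We use the following fact, for either $\Pi$ or $\hat\Pi$:

> $(*)$ Suppose that $0\preceq Z\preceq\kappa'Q$, that $\Lambda_F+\Pi_F(Z)\preceq(1+\sigma)Z$, and that $2\kappa'\sigma\le1$. Then $F$ is stabilizing, with cost matrix at most $aZ$, where $a=1+2\kappa'\sigma$.

Indeed, $\Lambda_F\succeq Q\succeq Z/\kappa'$ and $a\le2$ give

$$\Lambda_F+\Pi_F(aZ)\preceq a(1+\sigma)Z-2\sigma Z\preceq aZ.$$

Summing this inequality along closed-loop trajectories proves $(*)$.

Apply $(*)$ to $\hat\Pi$, $F^*$ and $P^*$, with $\sigma=\epsilon$. The empirical model is stabilizable, and its optimal cost satisfies

$$\hat P\preceq(1+2\kappa\epsilon)P^*\preceq2\kappa Q.$$

Next apply $(*)$ to $\Pi$, $\hat F$ and $\hat P$, with $\sigma=2\epsilon$ and $\kappa'=2\kappa$. This gives $P^*\preceq(1+8\kappa\epsilon)\hat P$. The $Q$-function matrices $X=\Lambda+\Pi(P^*)$ and $\hat X=\Lambda+\hat\Pi(\hat P)$ therefore satisfy

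$$(1-\beta)X\preceq\hat X\preceq(1+\beta)X,\qquad \beta=9\kappa\epsilon\le\tfrac12.$$

For a state $x$, put $v=(x,F^*x)$ and $e=(0,(\hat F-F^*)x)$. Optimality of the two gains gives $e^\top Xv=0$ and $e^\top\hat X(v+e)=0$. Hence

$$(1-\beta)\|e\|_X^2\le e^\top\hat Xe=-e^\top(\hat X-X)v\le\beta\|e\|_X\|v\|_X.$$

Since $\|v\|_X^2=x^\top P^*x$, it follows that

$$\Lambda_{\hat F}+\Pi_{\hat F}(P^*)\preceq(1+4\beta^2)P^*.$$

A last application of $(*)$ bounds the cost matrix of $\hat F$ by $(1+8\kappa\beta^2)P^*=(1+\eta)P^*$. ∎
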